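# When the dual solution of a bounded linear program solves its inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Liu (J. Comput. Appl. Math. 106 (1999) 345–359) showed that an inverse linear programming problem under $l_1$ norm can be solved by reading the adjustments off any optimal dual solution of the original program, provided that the given solution is a 0–1 vector and some optimal solution lies in the unit cube. We replace this hypothesis by necessary and sufficient conditions. For any program in standard form we determine the worst-case ratio between the adjustment made by their rule and the least adjustment. Our main theorem concerns bounded feasible regions on which every variable takes both the value zero and a positive value. On such a region, the rule is optimal for all costs, all optimal dual solutions and all vertices if and only if the region is a Cartesian product of dilated 0–1 polytopes and members of an explicit family of continuous knapsack polytopes. The knapsack factors are not covered by the 0–1 theorem. Degenerate programs are included.

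*MSC:* 90C05; 90C08; 90C27; 52B12

*Keywords:* Inverse problem; Linear programming; Reduced cost; 2-level polytope; Transportation problem

## 1. Introduction

A linear program starts from a cost vector and asks for a best feasible solution. Its inverse problem starts from a feasible solution, the *target*, and asks for the least change of the costs under which the target is best. Surveys are given in [4,7].

Often several targets must be examined for one model. A planner may wish to know, for each of many shipping plans, how far the freight rates must be revised to make that plan the cheapest. It then matters whether each plan requires its own optimization, or whether one solution of the original model answers all the questions.

The general methods treat one target at a time. Zhang and Liu [11] formulated the inverse problem through the optimality conditions. Ahuja and Orlin [1] reduced it, under $l_1$ norm, to a linear program of the original kind whose constraints depend on the target. Later, Frank and Murota [5] obtained min–max formulas for inverse problems over box-TDI polyhedra, and Bérczi et al. [2] gave Newton-type algorithms for other measures.

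For 0–1 targets more is true. Zhang and Liu [12, Theorems 3.1 and 4.1] proved that, if some optimal solution lies in the unit cube, it is optimal to cancel the optimal reduced costs of the variables used by the target. The 0–1 case is also treated in [1]. We call this prescription the *dual rule*. These results are the closest predecessors of ours, and we know of no earlier converse to them.

One might expect the dual rule to work at all vertices only for 0–1 polytopes, up to scaling and products. We show that there is exactly one further family, a class of continuous knapsack polytopes described by strict inequalities on real data. The precise statement assumes a bounded region on which each variable can be zero and can be positive. As in [12], the rule is required to work with every optimal dual solution. Unbounded regions are covered by our error formula, but we do not classify them.

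Both families have a history in geometry. The 0–1 polytopes in standard form are, up to affine equivalence, the compressed or 2-level polytopes [6,9]. The centrally symmetric members of the knapsack family with equal bounds correspond to the del Pezzo factors in the splitting theorem of Voskresenskij and Klyachko [10] for centrally symmetric smooth toric Fano varieties. That theorem resembles ours in form, but it has different hypotheses and is not used here.

Section 2 formulates the problem and the rule. In Section 3 we compute the worst-case error of the rule (Theorem 3.1) and recover the two theorems of [12]. Section 4 contains the classification, Theorem 4.1, which is our main result. Section 5 deals with other norms and with targets that are not vertices. Section 6 applies the results to nondegenerate programs and to transportation problems.

Dual vectors are rows and all other vectors are columns.

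## 2. Inverse LP problem

Consider the program

$$
\text{(LP)}\qquad \text{Min}\ \ c^{\mathrm T}x\qquad \text{s.t.}\ \ Ax=b,\ \ x\ge 0,
$$

with nonempty feasible region $P\subseteq R^n$. For $x\in P$ put $Z(x)=\{j\mid x_j=0\}$. The inverse problem for a target $x^0\in P$ is

$$
\text{(ILP)}\qquad \text{Min}\ \ \|\bar c-c\|_1\qquad \text{s.t.}\ \ x^0 \text{ minimizes } \bar c^{\mathrm T}x \text{ over } P .
$$

Denote its optimal value by $\nu$. Linear programming duality gives

$$
\nu=\max_{y\in Y}c^{\mathrm T}y,\qquad Y=\{y\mid Ay=0,\ \|y\|_\infty\le 1,\ y_j\le 0\ \text{ for } j\in Z(x^0)\}. \tag{2.1}
$$

This is problem (DILP1) of [12] with the sign of the variables reversed. It is valid for every feasible $x^0$.

Let $\pi^*$ be an optimal dual solution of (LP), and let $r=c-(\pi^*A)^{\mathrm T}\ge0$ be its vector of reduced costs. The dual rule sets

$$
\bar c_j=\begin{cases}c_j-r_j,& x^0_j>0,\\ c_j,& x^0_j=0.\end{cases} \tag{2.2}
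$$

Under these costs $\pi^*$ is dual feasible and complementary to $x^0$. So $\bar c$ is always feasible for (ILP), with objective value

$$
\sigma=\sum_{j\notin Z(x^0)}r_j\ \ge\ \nu .
$$

Upper bounds $x\le h$, with $h>0$, are handled by adding the equations $x+\bar x=h$ and giving the slack variables $\bar x\ge 0$ zero cost. Lowering the cost of $\bar x_j$ has the same effect as raising that of $x_j$, so the value $\nu$ is unaffected. When $h=\mathbf 1$ and $x^0$ is a 0–1 vector, (2.2) becomes the adjustment of [12, Theorem 4.1]. We therefore work in standard form throughout.

## 3. The error of the dual rule under $l_1$ norm

In this section $P$ may be unbounded. Fix $x^*,x^0\in P$ and put $D=Z(x^*)\setminus Z(x^0)$. If $x^*$ is optimal for $c$, then $r$ vanishes outside $Z(x^*)$, and hence $\sigma=\sum_{j\in D}r_j$. For $D=\emptyset$ the rule changes nothing and is optimal. For $D\neq\emptyset$, let $\rho(x^*,x^0)$ be the optimal value of

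$$
\begin{aligned}
\text{(R)}\qquad \text{Min}\quad &\|y\|_\infty\\
\text{s.t.}\quad &Ay=0,\\
&y_j\ge 1,\quad j\in D,\\
&y_j=0,\quad j\in Z(x^*)\cap Z(x^0),\\
&y_j\le 0,\quad j\in Z(x^0)\setminus Z(x^*).
\end{aligned}
$$

**Theorem 3.1.** *Suppose $D\ne\emptyset$. Then $\rho(x^*,x^0)$ is the least constant $\kappa$ such that $\sigma\le\kappa\nu$ for every $c$ for which $x^*$ is optimal and every optimal dual solution $\pi^*$. Moreover,*

$$
1\le\rho(x^*,x^0)\le\frac{\|x^0-x^*\|_\infty}{\min_{j\in D}x^0_j}. \tag{3.1}
$$

**Proof.** The vector $(x^0-x^*)/\min_{j\in D}x^0_j$ is feasible for (R), and every feasible vector has norm at least one. This gives (3.1).

We first show that $\rho=\rho(x^*,x^0)$ is a valid constant. Let $y$ be optimal for (R). Then $y/\rho\in Y$, and (2.1) yields

$$
\rho\nu\ \ge\ c^{\mathrm T}y\ =\ r^{\mathrm T}y\ \ge\ \sum_{j\in D}r_j\ =\ \sigma .
$$

Now let $\kappa$ be any valid constant. Every $r\ge0$ supported in $Z(x^*)$ occurs as a vector of optimal reduced costs, namely for $c=r$ and $\pi^*=0$, and $x^*$ is optimal for this $c$. In particular $\kappa>0$. Consider the closed convex set

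$$
M=\{\eta\in R^{Z(x^*)}\mid \text{some } y\in Y \text{ has } \eta_j\le\kappa y_j \text{ for all } j\in Z(x^*)\}.
$$

Suppose that $M$ does not contain the indicator vector of $D$. Separation gives a vector $r$ supported in $Z(x^*)$ with $\sum_{j\in D}r_j>\sup_{\eta\in M}r^{\mathrm T}\eta$. Since $M$ is closed under decreasing coordinates, $r\ge 0$, and the supremum equals $\kappa\max_{y\in Y}r^{\mathrm T}y$. Thus $\sigma>\kappa\nu$ for $c=r$, a contradiction.

Hence some $y\in Y$ satisfies $\kappa y_j\ge1$ on $D$ and $y_j\ge0$ on the rest of $Z(x^*)$. Then $\kappa y$ is feasible for (R), so $\rho\le\kappa$. $\square$

In particular, the rule is optimal if $x^0$ is a 0–1 vector and some optimal solution satisfies $x^*\le x^0+\mathbf 1$. This contains Theorem 3.1 of [12] and, after adding slack variables, Theorem 4.1 of [12].

The rule can already fail on a trapezoid. Take the equations $x_2+x_3=1$ and $x_1+x_2+x_4=2$, with $c=x^0=(1,1,0,0)^{\mathrm T}$, $x^*=(0,0,1,2)^{\mathrm T}$ and $\pi^*=0$. Then $\sigma=2$, whereas raising $c_4$ by one makes every feasible point optimal. The upper bound in (3.1) is attained here.

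## 4. The systems on which the dual rule is exact

From now on $P$ is bounded. Call the system $Ax=b,\ x\ge0$ *exact* if (2.2) solves (ILP) for every $c$, every optimal dual solution and every vertex $x^0$.

Let $\chi_j(u)$ be $1$ if $u_j>0$ and $0$ otherwise. By Theorem 3.1, the system is exact if and only if every ordered pair $(v,u)$ of vertices has a vector $y$ with

$$
Ay=0,\qquad y_j=\chi_j(u)\ \ (j\in Z(v)),\qquad y_j\le0\ \ (j\in Z(u)),\qquad \|y\|_\infty\le1. \tag{4.1}
$$

Since $v$ is a vertex, a solution of $Ay=0$ is determined by its entries on $Z(v)$. So this vector is unique, and we denote it by $y(v,u)$.

Call a variable *proper* if it takes on $P$ both the value zero and a positive value. We discuss the other variables after the theorem. Two kinds of regions serve as building blocks.

A *two-valued block* is a bounded region in standard form whose vertices have all their entries in $\{0,\lambda\}$, for some $\lambda>0$.

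A *knapsack block* is a region

$$
\sum_{g=1}^k t_g=\beta,\qquad t_g+\bar t_g=h_g,\qquad t_g,\bar t_g\ge0\quad(g=1,\dots,k), \tag{4.2}
$$

where all $h_g>0$ and, for some integer $s$ with $1\le s\le k-2$,

$$
\max_{|K|=s}\ \sum_{g\in K}h_g\ <\ \beta\ <\ \min_{|K|=s+1}\ \sum_{g\in K}h_g . \tag{4.3}
$$

Each of the $2k$ variables may be repeated as several identical coordinates.

By (4.3), the vertices of a knapsack block correspond to the pairs $(K,f)$ with $|K|=s$ and $f\notin K$. At such a vertex $t_g=h_g$ on $K$, $0<t_f<h_f$, and the remaining $t_g$ are zero. Thus every vertex has a positive coordinate that is below its maximum over the block. No scaling of the variables makes this vertex a 0–1 vector while keeping the block in the unit cube.

**Theorem 4.1.** *Suppose that $P$ is bounded and all variables are proper. The system is exact if and only if the variables can be partitioned so that $P$ is a Cartesian product of two-valued blocks and knapsack blocks.*

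**Proof.** Conditions (4.1) separate over the factors of a product. Hence a product is exact if and only if all its factors are.

We first show that the blocks are exact. In a two-valued block, $y=(u-v)/\lambda$ satisfies (4.1). In a knapsack block let $v=(K,f)$ and $u=(K',f')$. Writing $[\,\cdot\,]$ for the truth value of a statement, define

$$
z_g=\begin{cases}
[g\in K'\cup\{f'\}],& g\notin K\cup\{f\},\\
-[g\notin K'],& g\in K,\\
[f\in K']-[f'\notin K\cup\{f\}],& g=f .
\end{cases}
$$

For $g\ne f$ we have $z_g=[g\in K']-[g\in K]+[g=f',\,g\notin K]$. Since $|K|=|K'|$, it follows that $\sum_g z_g=0$. Also $|z_g|\le1$ for all $g$, $z_g\ge0$ on $K'$, and $z_g\le0$ outside $K'\cup\{f'\}$. So the vector with entries $z_g$ at $t_g$ and $-z_g$ at $\bar t_g$ satisfies (4.1).

We now assume that the system is exact and derive the decomposition. Put $L=\ker A$. As $P$ contains a positive point, $L$ is the direction space of $P$. For a vertex $a$, let

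$$
C(a)=\{y\in L\mid y_j\ge0\ \text{ for } j\in Z(a)\}.
$$

The extreme rays of this cone are the directions of the edges at $a$, and they span $L$. If $v$ is adjacent to $a$, every vector of $L$ that vanishes on $Z(a)\cap Z(v)$ is a multiple of $v-a$.

For adjacent $a$ and $v$, we call $p=y(a,v)$ the *edge vector* at $a$ leading to $v$. It is a positive multiple of $v-a$. Both $y(a,v)$ and $y(v,a)$ have $l_\infty$ norm one, so $y(v,a)=-p$. Consequently

$$
p=1\ \text{ on } I(p)=Z(a)\setminus Z(v),\qquad p=-1\ \text{ on } O(p)=Z(v)\setminus Z(a).
$$

These sets of entering and leaving variables are nonempty. They always refer to the vertex at which $p$ is being considered. We shall use three elementary facts.

(F1) A nonzero $y\in C(a)$ is a positive combination of edge vectors $e$ at $a$ with $I(e)\subseteq\{j\in Z(a)\mid y_j>0\}$.

(F2) A vector of $L$ that vanishes on $Z(a)\setminus I(p)$ is a multiple of $p$. In particular $I(p)\not\subseteq I(q)$ for distinct edge vectors $p,q$ at $a$.

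(F3) If $e_i=e_j$ for all edge vectors $e$ at one vertex, then $x_i-x_j$ is constant on $P$. Both variables have minimum zero, so they coincide on $P$. We then call them *copies* of each other.

Let $p$ lead from $a$ to $v$, and let $w$ be any vertex. The vectors $y(a,w)$ and $y(v,w)$ agree on $Z(a)\cap Z(v)$, so they differ by a multiple of $p$. Comparing their entries on $O(p)$ gives

$$
y(v,w)=y(a,w)-\ell p,\qquad\text{where }\ \ell=\chi_j(w)-y_j(a,w)\ \text{ for every } j\in O(p). \tag{4.4}
$$

*Claim 1. Distinct edge vectors $p,q$ at $a$ satisfy one of the following.*

*(a) $q=1$ on $O(p)$ and $p=1$ on $O(q)$.*

*(b) $q=0$ on $O(p)\setminus O(q)$ and $p=0$ on $O(q)\setminus O(p)$.*

Let $p,q$ lead to $v,u$. By (4.4), $y(v,u)=q-\ell p$ and $y(u,v)=p-\ell' q$, where

$$
q_j=\chi_j(u)-\ell\ \text{ on } O(p),\qquad p_j=\chi_j(v)-\ell'\ \text{ on } O(q).
$$

If $O(p)$ and $O(q)$ meet, a common index gives $\ell=\ell'=1$, and (b) follows.

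Otherwise $q=1-\ell$ on $O(p)$ and $p=1-\ell'$ on $O(q)$, so $\ell,\ell'\ge0$. By (F2) there is $i\in I(p)\setminus I(q)$. Then $y_i(v,u)=-\ell$, whence $\ell\le1$. Likewise $\ell'\le 1$. For $j\in O(p)$ we have

$$
-1\le y_j(u,v)=-1-\ell'(1-\ell).
$$

Hence $\ell'(1-\ell)=0$, and by symmetry $\ell(1-\ell')=0$. So $\ell=\ell'\in\{0,1\}$, which proves the claim.

In case (a) we call $p$ and $q$ *partners*. Claim 1 will be used in the following form. If $j\in O(p)$ and $q$ is any edge vector at the same vertex, then $q_j\in\{-1,0,1\}$. The value $1$ means that $q$ is a partner of $p$, and the value $-1$ means that $j\in O(q)$.

*Claim 2. Let $p,q$ be partners at $a$, and let $p$ lead to $v$. Then $p+q$ is an edge vector at $v$ and a partner of $-p$. It leads to a vertex $v'$ with $y(a,v')=p+q$.*

We have $Z(v)=O(p)\cup(Z(a)\setminus I(p))$. The vector $p+q$ vanishes on the first set and equals $q$ on the second. By (F1) it is a positive combination of edge vectors $e$ at $v$ with $I(e)\subseteq I(q)\setminus I(p)$.

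Since $p+q\ge1$ on $I(p)=O(-p)$, one such $e$ has a positive entry there. This $e$ is a partner of $-p$, so $e=1$ on $I(p)$. On $Z(a)$, the vector $e-p$ is therefore the indicator of the nonempty set $I(e)\subseteq I(q)$. By (F2), $e-p=q$.

Finally apply (4.4) to the edge vector $-p$ at $v$, with $w=v'$. For $i\in I(p)$ we have $e_i=1$ and $v'_i>0$. Thus $\ell=0$ and $y(a,v')=y(v,v')=p+q$.

*Claim 3. Let $p$ lead from $a$ to $v$ and have a partner. Then each of $O(p)$ and $I(p)$ consists of copies of a single variable, and all other edge vectors at $a$ vanish on $I(p)$. For $j\in O(p)$, the edge vectors at $v$ are $-p$ and the vectors $e+e_jp$, where $e\neq p$ runs through the edge vectors at $a$.*

Let $q$ be a partner of $p$, leading to $u$. Suppose that $j,j'\in O(p)$ are not copies. By (F3) and Claim 1, after exchanging $j$ and $j'$ if necessary, some edge vector $e$ at $a$ has $e_j=-1$ and $e_{j'}=0$. Then $j\in O(e)$ and $q_j=1$, so $q$ and $e$ are partners.

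By Claim 2, $q+e$ leads from $u$ to a vertex $u'$ with $y(a,u')=q+e$. The entries of $q+e$ at $j$ and $j'$ are $0$ and $1$. Both variables are positive at $u$, and hence at $u'$. Now (4.4), applied to $p$ and $w=u'$, gives $\ell=1$ from $j$ and $\ell=0$ from $j'$. This contradiction proves the assertion on $O(p)$.

By Claim 2, $-p$ has a partner at $v$, so the same holds for $I(p)=O(-p)$. An edge vector $e$ at $a$ that is nonzero on $I(p)$ must then have $I(p)\subseteq I(e)$, and (F2) gives $e=p$. Likewise all edge vectors at $v$ other than $-p$ vanish on $O(p)$.

Fix $i\in I(p)$. The linear map $y\mapsto y+y_jp$ takes the face $\{y_i=0\}$ of $C(a)$ onto the face $\{y_j=0\}$ of $C(v)$, with inverse $y\mapsto y-y_ip$. It preserves the entries on $Z(a)\cap Z(v)$. So it matches the edge vectors in these two faces, as asserted.

*Claim 4. Let $p$ have a partner at $a$, let $j\in O(p)$, and let $e$ be an edge vector from $a$ to $w$ with $e_j=0$. Then $p$ is also an edge vector at $w$. It leads to a vertex $w'$ with $w'_j=0$ and $y(a,w')=p+e$.*

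By Claim 3, $e$ vanishes on $O(p)$ and on $I(p)$. By Claim 1, $p$ then vanishes on $O(e)$. So on $Z(w)=O(e)\cup(Z(a)\setminus I(e))$, the vector $p$ is the indicator of $I(p)$. By (F1), some edge vector at $w$ has its entering set inside $I(p)$. As $I(p)$ consists of copies, this edge vector agrees with $p$ on $Z(w)$ and thus equals $p$.

Within $Z(a)$, the endpoint $w'$ is positive exactly on the disjoint union of $I(p)$ and $I(e)$. Hence $y(a,w')=p+e$.

Suppose that $w'_j>0$, and let $v$ be the vertex to which $p$ leads from $a$. Then (4.4) gives $\ell=2$ and $y(v,w')=e-p$. Take $i\in Z(w')\setminus Z(w)$, so that $p_i=-1$. From $y_i(a,w')\ge-1$ we get $e_i\ge0$. But then $y_i(v,w')\ge1$, although $i\in Z(w')$. This contradicts (4.1).

*Claim 5. Let $p,q$ be partners at $a$, with $j\in O(p)$ and $j'\in O(q)$. Then $x_j+x_{j'}$ is constant on $P$.*

It suffices to show that $e_j+e_{j'}=0$ for every edge vector $e$ at $a$. Both entries lie in $\{-1,0,1\}$. If $e_j=-1$, then $j\in O(e)$ and $q_j=1$, so $e$ is a partner of $q$ and $e_{j'}=1$. The case $e_{j'}=-1$ is symmetric.

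By symmetry it remains to exclude $e_{j'}=1$ with $e_j\in\{0,1\}$. In that case Claim 4 or Claim 2, respectively, shows that $p+e=y(a,w')$ for some vertex $w'$. But $(p+e)_{j'}=2$, contrary to (4.1).

*Claim 6. If some vertex has a pair of partners, then $P$ has a knapsack block as a Cartesian factor.*

Let $a$ be such a vertex. Claim 5 gives two variables $t_1,\bar t_1$ with a constant sum $h_1$, which are leaving variables of the two partners. Both are positive at $a$. Let $e^2,\dots,e^k$ be the edge vectors at $a$ that change $t_1$, and let $s$ of them increase it. Then $1\le s\le k-2$. By Claim 1, $t_1$ is a leaving variable of those that decrease $t_1$, and $\bar t_1$ is a leaving variable of the others. Vectors of opposite kinds are partners.

By Claim 2, $-e^g$ has a partner at the endpoint of $e^g$. Applying Claim 5 there, we see that a variable of $I(e^g)$ has a constant sum $h_g>0$ with some other variable. Name these two variables $t_g,\bar t_g$, in such a way that $t_g\in I(e^g)$ if $e^g$ decreases $t_1$, and $\bar t_g\in I(e^g)$ otherwise.

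By Claim 3, $e^g$ is the only edge vector at $a$ that changes $t_g$, and it changes $t_g$ and $t_1$ by opposite unit amounts. So $\sum_g t_g$ has a constant value $\beta$ on $P$. Moreover, restriction to the $t$-coordinates maps

$$
L_1=\operatorname{span}\{e^2,\dots,e^k\}
$$

isomorphically onto $\{z\in R^k\mid\sum_g z_g=0\}$. Let $d^{fg}\in L_1$ be the vector that moves one unit from $t_f$ to $t_g$.

Call a vertex *regular* if the following hold for some index $f$.

(i) $0<t_f<h_f$, exactly $s$ of the other $t_g$ equal $h_g$, and the rest are zero.

(ii) If $t_g=0$, then $d^{fg}$ is an edge vector with leaving variable $t_f$.

(iii) If $t_g=h_g$, then $d^{gf}$ is an edge vector with leaving variable $\bar t_f$.

The vertex $a$ is regular. At any regular vertex, the vectors in (ii) are partners of those in (iii). By Claim 3, the remaining edge vectors change no $t_g$ with $g\ne f$, and hence they do not change $t_f$ either. We show that all neighbours of a regular vertex are regular.

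Along one of the remaining edges, $t$ is constant. Claim 4 shows that (ii) and (iii) persist.

Next follow $p=d^{fg}$ from (ii) to a vertex $v$. There $t_f=0$, $t_g>0$, and the other $t_i$ are unchanged. By Claim 3, the edge vectors at $v$ include

$$
-p=d^{gf},\qquad d^{fi}-p=d^{gi}\ \ (t_i=0),\qquad d^{if}+p=d^{ig}\ \ (t_i=h_i),
$$

where $i\ne f,g$. A vector of the last kind exists because $s\ge1$, so $t_g<h_g$ at $v$. We have $t_g\in I(p)=O(-p)$, and Claim 1 gives $t_g\in O(d^{gi})$. Each $d^{ig}$ is a partner of $-p$, so by Claim 5 its leaving variables are copies of $\bar t_g$. Thus $v$ is regular, with $g$ in place of $f$. The edges in (iii) are handled by exchanging $t$ and $\bar t$.

The graph of $P$ is connected, so every vertex is regular. Describe it by $(K,f)$, where $K=\{g\mid t_g=h_g\}$. The edges in (ii) and (iii) exchange the role of $f$ with that of any other index. Therefore all pairs with $|K|=s$ and $f\notin K$ occur, and (i) yields (4.3).

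Let $B$ be the set of all the $t_g,\bar t_g$ and their copies. A variable $x_i$ outside $B$ vanishes at some vertex. The vectors (ii) and (iii) at that vertex span $L_1$, and by Claim 3 their entering sets lie in $B$. So their $i$th entries are zero. Thus $L_1$ is supported in $B$. Every vector of $L$ is the sum of a vector of $L_1$ and a vector with zero $t$-coordinates, and the latter vanishes on $B$. Hence $L$, and with it $P$, splits along $B$ and its complement. The factor on $B$ is (4.2). This proves Claim 6.

The complementary factor is again exact, bounded and has proper variables. After removing knapsack blocks repeatedly, we may assume that no vertex has a pair of partners.

Suppose that some $x_j$ takes two different positive values at vertices. Choose a vertex $a$ at which it takes its least positive value. Since $a$ neither minimizes nor maximizes $x_j$, it has edge vectors $p,q$ with $p_j<0<q_j$. By the choice of $a$ we have $j\in O(p)$. So $p$ and $q$ are partners, a contradiction.

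Thus $x_j$ takes only two values, $0$ and $\lambda_j$, at vertices. On an edge write $v-a=\theta p$. Every variable that changes along it belongs to $I(p)\cup O(p)$, and hence has $\lambda_j=\theta$. So each edge vector is supported in one class of variables with equal $\lambda_j$. Since the edge vectors span $L$, the region is the product of its projections onto these classes. These are two-valued blocks. $\square$

Variables that are not proper are easily accounted for. One that is identically zero can be deleted without affecting (4.1). The sign constraints of variables that are positive throughout $P$ are redundant, so these variables can be eliminated. This leaves an affinely equivalent region with proper variables. An eliminated variable enters (4.1) only through $|y_j|\le1$. Hence an arbitrary bounded system is exact if and only if its proper part is as in Theorem 4.1 and the vectors $y(v,u)$ given in the proof, extended to the eliminated variables, satisfy $|y_j|\le1$ there too.

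## 5. The dual rule under other norms and for general targets

We now vary the norm, keeping the rule (2.2) and the quantifiers in the definition of exactness.

**Theorem 5.1.** *Suppose that $P$ is bounded and all variables are proper.*

*(a) The system is exact under the norm $\sum_j\omega_j|\bar c_j-c_j|$, where $\omega>0$, if and only if $P$ has the form of Theorem 4.1 in the variables $x_j/\omega_j$.*

*(b) The system is not exact under $l_p$ norm for any $1<p\le\infty$.*

**Proof.** In the variables $x_j/\omega_j$, both the costs and the reduced costs are multiplied by $\omega_j$. The weighted norm becomes the $l_1$ norm and the rule is preserved. This proves (a).

For (b), let $c$ be the $i$th unit vector, let $\pi^*=0$, and choose a vertex with $x^0_i>0$. The rule makes a change of norm one. Since $P$ is bounded, the row space of $A$ contains a positive vector $\gamma$. The cost $\varepsilon\gamma$ makes every feasible point optimal, and $\|\varepsilon\gamma-c\|_p<1$ for small $\varepsilon>0$ because $p>1$. $\square$

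Returning to $l_1$ norm, we finally let the target be any feasible point. By a *segment* we mean a two-valued block of dimension one, and by a *hexagon* a knapsack block with $k=3$.

**Theorem 5.2.** *Suppose that $P$ is bounded and all variables are proper. The dual rule solves (ILP) for every $c$, every optimal dual solution and every $x^0\in P$ if and only if $P$ is a Cartesian product of segments and hexagons.*

**Proof.** By Theorem 3.1, the requirement is that (4.1), with $x^0$ in place of $u$, is solvable for every vertex $v$ and every $x^0\in P$. This again separates over factors.

In a segment or a hexagon, the smallest face containing $x^0$ has a vertex $u$ with $Z(u)\cap Z(v)=Z(x^0)\cap Z(v)$. Indeed, one can take a vertex of that face farthest from $v$ in the graph of the block. Since $Z(x^0)\subseteq Z(u)$, the vector $y(v,u)$ serves for $x^0$.

Conversely, the requirement implies exactness, so Theorem 4.1 applies. Suppose that $P$ has a triangular face with vertices $a,v,w$. Let $p,q$ be its edge vectors at $a$, and let $x^0$ be its centre. A solution $y$ of (4.1) for $(a,x^0)$ vanishes on $Z(x^0)$, so it is a combination of $p$ and $q$. Its entries on $I(p)\setminus I(q)$ and $I(q)\setminus I(p)$ force $y=p+q$. A variable that vanishes on the edge $vw$ but not at $a$ then has entry $-2$, which is impossible.

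A knapsack block with $k\ge4$ has a triangular face. To obtain one, take a vertex $(K,f)$ and fix all $t_g$ except $t_f$ and two that are both zero or both at their upper bounds. So $k=3$ in every knapsack block.

A two-dimensional face of a two-valued block projects injectively onto some two coordinates, so it is a triangle or a parallelogram. Here all of them must be parallelograms. A polytope whose two-dimensional faces are centrally symmetric is a zonotope [3], that is, a translate of the Minkowski sum of its edges, one from each parallel class. Each variable has range $\lambda$, and an edge changes it by $0$ or $\pm\lambda$. The summands therefore have disjoint supports, and the block is a product of segments. $\square$

## 6. Some applications to nondegenerate and transportation problems

For nondegenerate programs, in which every vertex has exactly $\dim P$ zero coordinates, the classification does not depend on the particular rule (2.2). Say that a row vector $\pi$ *serves* a target if $\pi$ is an optimal dual solution under some cost vector $\bar c$ that solves (ILP).

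**Corollary 6.1.** *Suppose that $P$ is bounded and nondegenerate and all variables are proper. The following are equivalent.*

*(a) For every $c$, some single vector $\pi$ serves all vertices.*

*(b) The system is exact.*

*(c) $P$ is a product of simplices $\{x\ge0\mid\sum_jx_j=\lambda\}$ and knapsack blocks without repeated variables.*

**Proof.** Clearly (b) implies (a). Assume (a). Since $\pi$ serves an optimal vertex, for which $\bar c=c$, it is an optimal dual solution for $c$. If it serves $x^0$ through $\bar c$, complementary slackness gives $\bar c_j=c_j-r_j$ whenever $x^0_j>0$. So $\nu\ge\sigma$. By nondegeneracy all optimal dual solutions have the same reduced costs, and (b) follows.

By Theorem 4.1, (c) implies (b). For the converse, note that the blocks of a nondegenerate region are nondegenerate. Hence they are simple polytopes, and their variables correspond bijectively to their facets. Kaibel and Wolff [8] proved that a simple 0–1 polytope is a product of 0–1 simplices. In each such factor of a two-valued block, the variables are $\lambda$ times the barycentric coordinates. This gives (c). $\square$

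For degenerate programs we have not classified property (a).

Next consider the transportation problem

$$
\begin{aligned}
\text{(TP)}\qquad\text{Min}\quad&\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_j x_{ij}=\alpha_i,\quad i=1,\dots,m,\\
&\sum_i x_{ij}=h_j,\quad j=1,\dots,k,\\
&x\ge0,
\end{aligned}
$$

where $m,k\ge2$, and the supplies and demands are positive with common total $T$. All variables are proper precisely when $\alpha_i+h_j\le T$ for all $i,j$.

**Corollary 6.2.** *Suppose that $\alpha_i+h_j\le T$ for all $i,j$. Then the system of (TP) is exact if and only if, possibly after exchanging sources and sinks, one of the following holds.*

*(a) All demands equal some $\lambda$, and all supplies are integer multiples of $\lambda$.*

*(b) $m=2$, and (4.3) holds with $\beta=\alpha_1$ for some $1\le s\le k-2$.*

**Proof.** Any two arcs lie on a common cycle of length four, whose columns form a minimal dependent set. So $P$ is not a nontrivial product, and it is exact if and only if it is a single block.

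The maximum of $x_{ij}$ is $\min\{\alpha_i,h_j\}$. In a two-valued block all these maxima equal $\lambda$. Then all supplies or all demands equal $\lambda$, and the others are multiples of $\lambda$. Conversely, (a) gives a two-valued block by total unimodularity.

A knapsack block has two variables with a constant sum. If $m,k\ge3$, then for any two arcs some cycle of length four contains just one of them, so there is no such pair. If $m=k=2$, the region has dimension one and is not a knapsack block. If $m=2$ and $k\ge3$, the only such pairs are $x_{1j},x_{2j}$, and $\sum_jx_{1j}=\alpha_1$ is the only further relation. The system is then (4.2), uniquely up to reordering and exchanging $t$ and $\bar t$. That exchange preserves (4.3), with $k-1-s$ in place of $s$. So the region is a knapsack block exactly under (b). $\square$

As an example of (b), take supplies $(7,8)$ and demands $(4,5,6)$. Let the unit costs be $(3,5,10)$ from the first source and $(2,2,2)$ from the second. The optimal reduced costs are $(0,0,5)$ and $(2,0,0)$, and they solve the inverse problems of all six basic plans. For the plan that ships $(1,0,6)$ from the first source, one lowers $c_{13}$ by $5$ and $c_{21}$ by $2$, so $\nu=7$. This plan exceeds the minimum cost by $36$. The identity $\nu=c^{\mathrm T}(x^0-x^*)$, on which the proofs in [12] rest, therefore fails here, although the rule remains optimal.

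Outside the classified systems, Theorem 3.1 still gives a guarantee. In a minimum cost flow problem with finite capacities at most $U$, all of them integers, (3.1) shows that one set of optimal node potentials solves the inverse problems of all integral feasible flows within the factor $U$.
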